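# Admissibility Costs Only the Classical Part: Optimal Stability Rates for Untrusted Quantum Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta, Warsi and Hayashi study two requirements on quantum learning algorithms. Stability asks that the output hold little information about the data. Information-Theoretic Admissibility (ITA) asks that no strictly more informative algorithm could have produced that output. We determine how little information an admissible algorithm can hold.

For $n$ i.i.d. records and any fixed encoding, the minimum is $nI[Z;C]+o(n)$, where $C$ is the classical part of the encoding in the sense of Koashi and Imoto. This rate can be attained while exactly reproducing any learner with $e^{o(n)}$ hypotheses. For a generic encoding the rate is zero. The minimum is then $O(\ln n)$ if the states are pure, and exponentially small if they have full rank. For the qubit encoding used to introduce ITA, we give an explicit admissible measurement that reveals at most two bits, for every $n$ and every data distribution.

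We also show that, for $n\ge3$, no admissible algorithm on a nonconstant encoding is permutation invariant. The known stability bound for private algorithms therefore does not apply to admissible ones.

## I. Introduction

A learning algorithm generalizes when its output carries little information about its training data [2]. Dasgupta, Warsi and Hayashi [1] prove this for quantum instruments, counting both the announced outcome and the residual quantum system. They also observe that a bound on the output says little if the Data Processor is untrusted. The Processor could run a more informative instrument, keep the result, and release a degraded copy. They call an algorithm *admissible* when no such instrument exists.

These two requirements pull in opposite directions. An admissible algorithm is maximal in an information order, while a stable one has small mutual information. For commuting encodings the conflict is complete, since an admissible algorithm retains its whole input [1, Lemma 1]. For non-orthogonal encodings, [1] points out that the data need not be perfectly recoverable. That protection comes from the encoding, however, and the example given there retains all but $\ln(n+1)$ of the information it receives. We therefore ask: *how stable can an admissible algorithm be?*

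The nearest earlier results concern a party who must hand a quantum state back. Such a party can learn only the classical part of the source, both for exact return [3] and, at the level of rates, for approximate return [4], [5]. The same principle underlies privacy against parties who must preserve the prescribed messages [6], recently used for two-party differential privacy [7]. These results bound what is left behind when an informative state is returned. Our question also counts the returned state. We need an output that holds almost nothing and still certifies that nothing else was kept.

Our main result is that the classical part of the encoding is the only obstruction. The construction is a quantum checksum. It says little about the dataset, but anyone who knows all records except one can use it to recover the encoded state of the remaining record. A Processor that produces the checksum has thus left every record undisturbed, and so cannot have kept information about its non-classical part. The checksum is a random compression of the kind used for quantum identification and universal subspace transmission [8], [9].

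Section II collects notation and cited facts. Section III describes the model, proves the lower bound, and rules out permutation invariance. Section IV gives the matching upper bound and its consequences. Section V treats the qubit encoding of [1]. Proofs and a closer comparison with earlier work are in the appendices.

## II. Notations

Hilbert spaces are finite-dimensional, outcome sets are finite, and logarithms are natural. We write $H[\cdot]$, $I[\cdot\,;\cdot]$ and $D(\cdot\|\cdot)$ for entropy, mutual information and relative entropy, and $X_+$ for the positive part of $X$. Put
$$\varphi(x):=x\ln(e+1/x),\qquad \varphi(0):=0 .$$
This function is concave, nondecreasing and subadditive, and $\varphi(x)\ge x$. The letter $K$ denotes positive constants that depend only on the single-record encoding and distribution. Its value may change between occurrences.

A family of states is *irreducible* if it has no common invariant subspace other than $0$ and the whole space. Besides standard entropy inequalities, we use the following facts.

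- **(F1)** [10] If a channel $\Lambda$ preserves the Holevo information of $\{p_z,\sigma_z\}$, with all $p_z>0$, then one channel maps every $\Lambda(\sigma_z)$ back to $\sigma_z$.
- **(F2)** [3] A channel that fixes every member of an irreducible family is the identity.
- **(F3)** [11], [12] $D(\rho\|\sigma)=\int_1^\infty\big(\gamma^{-1}\mathrm{Tr}(\rho-\gamma\sigma)_++\gamma^{-2}\mathrm{Tr}(\sigma-\gamma\rho)_+\big)\,d\gamma$.
- **(F4)** [13] If unit vectors $v,v'$ have marginals $\rho,\rho'$ on a subsystem, then $\|\sqrt\rho-\sqrt{\rho'}\|_2^2\le2\|v-v'\|^2$.
- **(F5)** [14] For two states at trace distance at most $\eta\le 1$, the values of $H[X|Y]$ differ by at most $2\eta\ln\dim X+(1+\eta)\ln(1+\eta)-\eta\ln\eta$.

## III. The Untrusted Data Processor Model

### A. Data Encoding and Admissibility

A record $z\in\mathcal Z$ is encoded as a state $\rho_z$ on a space $\mathcal H$ of dimension $d$. Restricting to the joint support, we assume $\sum_z\rho_z>0$. For a dataset $s=(z_1,\dots,z_n)$, the Processor receives a system $A=A_1\cdots A_n$ in the state $\rho_s=\bigotimes_i\rho_{z_i}$. As in [1, Sec. V], there is no test system.

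An *algorithm* is an instrument $\mathcal N=\{\mathcal N_o\}_o$, independent of $s$, with classical outcome $O$ and residual system $B$. It is *efficient* if each branch has one Kraus operator. Its information is
$$\mathcal I(\mathcal N):=I[S;OB].$$
Unless stated otherwise, $S=(Z_1,\dots,Z_n)$ is i.i.d. with a law $P$ of full support, and $\chi:=I[Z_1;A_1]$. The algorithm is *$\gamma$-stable* if $\mathcal I(\mathcal N)\le\gamma$ for every law of $S$ [1, Def. 1].

The outcome may contain more than a hypothesis. We say that $\mathcal N$ *realizes* a POVM $\{M_w\}_{w\in\mathcal W}$ if one component $W$ of $O$ has law $\mathrm{Tr}[M_w\rho_s]$ for every $s$.

**Definition 1** (ITA [1, Defs. 11, 12]). Write $\mathcal N'\succeq\mathcal N$ if there are channels $\Gamma_o$ with $\Gamma_o(\mathcal N'_o(\rho_s))=\mathcal N_o(\rho_s)$ for all $o,s$. The algorithm $\mathcal N$ is *ITA*, or *admissible*, if $\mathcal N'\succeq\mathcal N$ implies $\mathcal N\succeq\mathcal N'$.

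**Remark 1.** Reference [1] also uses a version with a single $\Gamma$ for all branches. Copying $o$ into the residual system converts one version into the other, so our results hold for both.

**Lemma 1.** *For every algorithm $\mathcal N_0$ there is an ITA algorithm $\mathcal N\succeq\mathcal N_0$.*

*Proof.* Appendix A. ∎

### B. The Classical Part of an Encoding

Decompose $\mathcal H=\bigoplus_c\mathcal H_c$ orthogonally into minimal common invariant subspaces of the $\rho_z$, which we call *blocks*. Then
$$\rho_z=\bigoplus_c p(c|z)\,\rho_{z,c},$$
and $\{\rho_{z,c}:p(c|z)>0\}$ is irreducible on $\mathcal H_c$. Let $C$ be the block label. It consists of the classical part of [3] and an index that carries no further information about $Z$.

Write $\mathbf C=(C_1,\dots,C_n)$, let $\Pi_{\mathbf c}$ project onto $\bigotimes_i\mathcal H_{c_i}$, and put
$$h:=\sum_{z,c}P(z)\,p(c|z)\,H(\rho_{z,c}).$$

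**Lemma 2.** *For every law of $S$, an ITA algorithm satisfies $\mathcal I(\mathcal N)\ge I[S;\mathbf C]$. For i.i.d. data this bound equals $nI[Z;C]$.*

*Proof.* Appendix A. ∎

### C. Admissibility Excludes Permutation Invariance

The logarithmic stability bound of [1, Thm. 4] assumes *permutation invariance*: the output state depends only on the type of $s$. The privacy definition for untrusted Processors [1, Def. 10] includes the same assumption. The next theorem shows that neither can be combined with ITA.

**Theorem 1.** *Let $n\ge3$. If some permutation-invariant algorithm is ITA, then all the states $\rho_z$ are equal.*

*Proof.* Appendix A. ∎

## IV. Optimal Stability under Admissibility

### A. Certification through Single Records

We begin with an information–disturbance inequality for one record.

**Lemma 3.** *Let $\{p_z,\sigma_z\}$ be an irreducible ensemble on $A$ with all $p_z>0$, and let $R$ purify $\sigma_Z$ given $Z$. There is a constant $K$, depending only on the ensemble, such that every isometry $U:A\to BE$ satisfies*
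$$I[ZR;E]\le K\,\varphi\big(I[Z;A]-I[Z;B]\big).$$

*Proof.* Appendix B. ∎

Let $Z_{-i}$ denote all records except the $i$-th. Define the *single-record loss* of an algorithm by
$$\ell:=\sum_{i=1}^n\big(\chi-I[Z_i;OB\,|\,Z_{-i}]\big).$$
It can be close to zero even when the total loss $n\chi-I[S;OB]$ is close to $n\chi$. Nevertheless, it controls what an untrusted Processor can gain.

**Theorem 2.** *Let $\mathcal N_0$ measure $\{\Pi_{\mathbf c}\}$, announce $\mathbf c$, and then apply an efficient instrument. Let $\ell$ be its single-record loss. Then every $\mathcal N\succeq\mathcal N_0$ satisfies*
$$\mathcal I(\mathcal N)\le\mathcal I(\mathcal N_0)+Kn\,\varphi(\ell/n).$$
*The inequality also holds if, in both information terms, $S$ is replaced by the output $\tilde S$ of a classical channel applied to $S$.*

*Proof.* Appendix C. ∎

### B. The Least Information of an Admissible Algorithm

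Let $\pi$ be the uniform law on $m\times d^n$ matrices $J$ with entries in $\{\pm1,\pm \mathrm i\}/\sqrt m$. Since $\mathbb E\,J^\dagger J=\mathbb I$, the Kraus operators $\sqrt{\pi(J)}\,J$ define an instrument $\mathcal J_m$, the *checksum*. Given a POVM $\{M_w\}$, let $\mathcal N_0$ have outcome $o=(\mathbf c,w,J)$ and Kraus operators
$$\sqrt{\pi(J)}\;J\,\sqrt{M_w}\;\Pi_{\mathbf c}.\tag{1}$$
It realizes $\{M_w\}$, because each $\rho_s$ commutes with each $\Pi_{\mathbf c}$.

**Theorem 3.** *Fix an encoding and a law $P$ of full support. For every $n\ge2$ and every POVM $\{M_w\}_{w\in\mathcal W}$ on $\mathcal H^{\otimes n}$, there is an ITA algorithm $\mathcal N$ that realizes it and satisfies*
$$\mathcal I(\mathcal N)\le nI[Z;C]+Kn\,\varphi\!\left(\frac{\ln|\mathcal W|}{n}\right)+r_n,\tag{2}$$
*where*
$$r_n=\begin{cases}K\sqrt{n\ln n}&\text{for every encoding},\\ K\ln n&\text{if all }\rho_z\text{ are pure},\\ Ke^{-n/K}&\text{if all }\rho_z\text{ have full rank}.\end{cases}$$
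*In fact, for a suitable $m$, the bound holds for every $\mathcal N\succeq\mathcal N_0$, with $\mathcal N_0$ given by (1).*

*Proof.* Appendix D. ∎

The dimension $m$ is chosen just above $e^{nh}$, the effective rank of the input when the dataset and blocks are known. The checksum then preserves one unknown record but has almost no room for information about the whole dataset. The full-rank case uses one more observation. Admissibility depends only on the linear span of the encoding, so it can be certified with purer states than those actually sent.

Lemma 2 and Theorem 3 together answer our question.

**Corollary 1.** *For every encoding,*
$$\lim_{n\to\infty}\frac1n\,\inf_{\mathcal N\ \mathrm{ITA}}\mathcal I(\mathcal N)=I[Z;C].$$
*The limit is unchanged if $\mathcal N$ must realize a prescribed POVM with $\ln|\mathcal W|=o(n)$.*

For $|\mathcal Z|\ge2$, a generic encoding has full rank and is irreducible. Taking $|\mathcal W|=1$ then gives an admissible algorithm with exponentially small information. By contrast, every admissible algorithm on a commuting encoding has information exactly $n\chi$.

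**Remark 2.** The rate tolerates errors. Suppose that, after its post-processing, the Processor reproduces the state of $SOB$ under $\mathcal N_0$ only to trace distance $\eta$. Then the general case of (2) holds with an extra term $Kn\,\varphi(\varphi(\eta))$. This is shown at the end of Appendix D.

### C. Worst-Case Stability and Generalization

For pure encodings, the algorithm can be chosen independently of the data distribution, and the records may be arbitrarily correlated. The blocks now correspond to the connected components of the graph that joins non-orthogonal letters.

**Theorem 4.** *Consider a pure encoding with $k$ blocks, and let $n\ge2$. No ITA algorithm is $\gamma$-stable with $\gamma<n\ln k$. Some ITA algorithm is $(n\ln k+K\ln n)$-stable.*

*Proof.* Appendix E. ∎

If the loss observables are $(\alpha/\sqrt n)$-sub-Gaussian in the sense of [1, Def. 5], the expected generalization error is at most $\sqrt{2\alpha^2\mathcal I(\mathcal N)/n}$ [1, Thm. 1]. Substituting (2) gives the following.

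**Corollary 2.** *Let the encoding be irreducible, and either pure or of full rank. Every POVM with hypothesis set $\mathcal W$ is realized by an ITA algorithm whose expected generalization error, for such losses, is at most*
$$K\alpha\sqrt{\ln(2|\mathcal W|)\,\ln n\,/\,n}.$$
*The bound also covers losses that act on everything held by a Processor who reproduces the prescribed output.*

## V. An Explicit Admissible Measurement

Write $u(a)=(\cos a,\sin a)^{T}$. The encoding of [1, Example 5] sends $z\in\{0,1\}$ to $u((-1)^z\theta)$, where $\sin^2\theta=p$. For this encoding no residual system is needed.

With the Bell states $\Phi^\pm,\Psi^\pm$, let $V_\pm=|0\rangle\langle\Phi^\pm|+|1\rangle\langle\Psi^\pm|$ act on the first two qubits. For signs $\epsilon=(\epsilon_3,\dots,\epsilon_n)$ and $\beta\in\{0,\pi/2\}$, define a linear functional on the resulting $n-1$ qubits by
$$f_{\epsilon,\beta}\big(u(a)\otimes u(a_3)\otimes\dots\otimes u(a_n)\big)=2^{-(n-2)/2}\cos\Big(a+\sum_{i\ge3}\epsilon_ia_i-\beta\Big).$$
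The addition formulas show that the right side is multilinear in the vectors. Combining angles with random signs is the basic step of Kuperberg's sieve [15].

**Theorem 5.** *Let $0<p<1$, $p\ne1/2$ and $n\ge2$. The $2^n$ functionals $f_{\epsilon,\beta}V_b$, with $b=\pm$, form a measurement in an orthonormal basis. With no residual system, this measurement is ITA and $(\ln4)$-stable.*

*Proof.* Appendix F. ∎

Thus a Processor that announces this classical outcome with the correct law, on every dataset, holds at most two bits about the data. At $p=1/2$, every admissible algorithm holds all $n$ bits.

## VI. Conclusion

The least information rate of an admissible algorithm equals the information in the classical part of the encoding. It can be reached without changing the hypothesis law of any learner with subexponentially many hypotheses.

These are guarantees on information and generalization, and they do not imply differential privacy. For pure encodings, the checksum deliberately exposes a record to anyone who knows all the others. For mixed encodings, our choice of $m$ depends on $P$, and the worst case over all laws of $S$ remains open. We also do not know the optimal order of $r_n$, or whether a classical output always suffices.

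## Organization of the Appendix

- **The information order:** Appendix A proves the statements of Section III.
- **Certification:** Appendices B and C prove Lemma 3 and Theorem 2.
- **Constructions:** Appendices D, E and F prove Theorems 3, 4 and 5.
- **Earlier work:** Appendix G contains the comparisons.

## Appendix A. Proofs of Lemma 1, Lemma 2 and Theorem 1

For an instrument $\mathcal N$ with effects $E_o$, let $\mathcal L(\mathcal N)$ be the Lüders instrument $\rho\mapsto\sqrt{E_o}\rho\sqrt{E_o}$. Polar decomposition of a Stinespring operator of each branch gives $\mathcal L(\mathcal N)\succeq\mathcal N$.

**Lemma 1.** The Lüders instruments that dominate $\mathcal N_0$ form a nonempty compact set, since the POVMs and simulating channels range over compact sets. Let $\mathcal N$ maximize $\mathcal I$ on this set, for uniform $S$. If $\mathcal N'\succeq\mathcal N$, then
$$\mathcal I(\mathcal N)\le\mathcal I(\mathcal N')\le\mathcal I(\mathcal L(\mathcal N'))\le\mathcal I(\mathcal N).$$
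Now $\mathcal I=I[S;O]+\sum_o\Pr[o]\,I[S;B|O=o]$, and $(S,O)$ has the same law under $\mathcal N$ and $\mathcal N'$. Hence, for each outcome of positive probability, $\Gamma_o$ preserves the Holevo information of the ensemble conditioned on $o$. By (F1) it can be reversed on that ensemble, so $\mathcal N\succeq\mathcal N'$. ∎

**Lemma 2.** The instrument $\mathcal N'_o(\rho)=\sum_{\mathbf c}\mathcal N_o(\Pi_{\mathbf c}\rho\Pi_{\mathbf c})\otimes|\mathbf c\rangle\langle\mathbf c|$ dominates $\mathcal N$. By ITA, $\mathcal N\succeq\mathcal N'$. Therefore $\mathcal I(\mathcal N)\ge\mathcal I(\mathcal N')\ge I[S;\mathbf C]$. ∎

**Theorem 1.** Precede $\mathcal N$ by a uniformly random permutation of the $n$ systems. The new instrument agrees with $\mathcal N$ on every $\rho_s$, and its effects $E_o$ commute with permutations. Its Lüders instrument dominates $\mathcal N$, so by ITA it is also dominated by $\mathcal N$. Thus $\sqrt{E_o}\rho_s\sqrt{E_o}$ depends only on the type of $s$.

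Let $\mathsf{Sw}$ swap the first two systems. Then
$$\sum_o\mathrm{Tr}\big[\mathsf{Sw}\sqrt{E_o}\rho_s\sqrt{E_o}\big]=\mathrm{Tr}[\mathsf{Sw}\,\rho_s]=\mathrm{Tr}[\rho_{z_1}\rho_{z_2}]$$
also depends only on the type. Comparing $(a,a,b,\dots)$ with $(a,b,a,\dots)$ gives $\mathrm{Tr}\rho_a^2=\mathrm{Tr}\rho_a\rho_b$. Exchanging $a$ and $b$ gives $\mathrm{Tr}\rho_b^2=\mathrm{Tr}\rho_a\rho_b$. Hence $\|\rho_a-\rho_b\|_2=0$. ∎

## Appendix B. Proof of Lemma 3

In this appendix $d=\dim A$ and $\ell=I[Z;A]-I[Z;B]$. The average state $\bar\sigma$ is invertible, because its support is a common invariant subspace.

Let $X_t$ range over the operators $\sigma_z-\gamma\bar\sigma$ and $\bar\sigma-\gamma\sigma_z$ with $\gamma\ge1$. Give these the weights $p_z\gamma^{-1}d\gamma$ and $p_z\gamma^{-2}d\gamma$, respectively, and call the resulting measure $\mu$. By (F3), every channel $\Lambda$ satisfies
$$I[Z;\Lambda(A)]=\int\mathrm{Tr}\,(\Lambda(X_t))_+\,d\mu(t).\tag{3}$$
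Let $P_t$ project onto the support of $(X_t)_+$. All but finitely many $X_t$ are invertible. We can therefore choose a $\mu$-integrable function $g_t$, positive almost everywhere, with $|X_t|\ge g_t\mathbb I$. Put $d\nu=g_t\,d\mu$.

**(Step 1) A spectral gap.** The kernel of the quadratic form $Y\mapsto\int\|[P_t,Y]\|_2^2\,d\nu$ is a unital $*$-algebra. Suppose it contains a projection $\Pi\ne0,\mathbb I$, and let $\Lambda$ be the pinching by $\Pi$. For almost every $t$,
$$\mathrm{Tr}(\Lambda(X_t))_+\ge\mathrm{Tr}[P_t\Lambda(X_t)]=\mathrm{Tr}(X_t)_+.$$
By (3), $\Lambda$ preserves the Holevo information. By (F1) and (F2), it then has a left inverse, which is impossible for a nontrivial pinching. So the kernel consists of scalars, and for some $\lambda>0$,
$$\int\|[P_t,Y]\|_2^2\,d\nu\ge\lambda\,\|Y-(\mathrm{Tr}\,Y)\,\mathbb I/d\|_2^2\quad\text{for all }Y.\tag{4}$$

**(Step 2) Approximate decoupling.** Let $Q_t$ project onto the support of $(\mathrm{Tr}_E\,UX_tU^\dagger)_+$. Write $X_t=(X_t)_+-(X_t)_-$. Then
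$$(Q_tU-UP_t)|X_t|^{1/2}=(Q_t-\mathbb I)U(X_t)_+^{1/2}+Q_tU(X_t)_-^{1/2}.$$
The two terms are orthogonal, so the squared Hilbert–Schmidt norm is $\mathrm{Tr}(X_t)_+-\mathrm{Tr}[Q_tUX_tU^\dagger]$. Integrating and using (3),
$$\int\|Q_tU-UP_t\|_2^2\,d\nu\le\ell.\tag{5}$$

Apply $U$ to half of a maximally entangled state on $\hat AA$. Call the resulting vector $\Omega$, and its marginal on $\hat AE$, $\tau$. Let $N_t=2P_t^T-\mathbb I$ act on $\hat A$. The vectors $N_t\Omega$ and $(2Q_t-\mathbb I)\Omega$ have marginals $N_t\tau N_t$ and $\tau$. Their squared distance is $\frac4d\|Q_tU-UP_t\|_2^2$. By (F4),
$$\|[P_t^T,\sqrt\tau]\|_2^2\le\tfrac2d\,\|Q_tU-UP_t\|_2^2.$$

Let $\mathcal T(Y)=(\mathbb I/d)\otimes\mathrm{Tr}_{\hat A}Y$, which is an orthogonal projection on operators. Expand $\sqrt\tau$ in an orthonormal operator basis of $E$, and apply the transpose of (4) to each coefficient. With (5), this gives
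$$\|\sqrt\tau-\mathcal T(\sqrt\tau)\|_2^2\le\frac{2\ell}{d\lambda}.$$

Put $\omega=\mathcal T(\tau)$. The map $\mathcal T$ averages over the $d^2$ Weyl conjugations. Hence $\tau\le d^2\omega$, and operator concavity gives $\mathcal T(\sqrt\tau)\le\sqrt\omega$. It follows that
$$\delta:=2-2\,\mathrm{Tr}\sqrt\tau\sqrt\omega\le2-2\|\mathcal T(\sqrt\tau)\|_2^2\le\frac{4\ell}{d\lambda}.$$

**(Step 3) Passing to relative entropy.** We use the distributions of [18]. Let $(a_j,e_j)$ and $(b_k,f_k)$ be the eigenpairs of $\tau$ and $\omega$. For $b_k>0$, let the random variable $x$ take the value $a_j/b_k$ with probability $b_k|\langle e_j|f_k\rangle|^2$. Then
$$\mathbb Ex=1,\qquad \mathbb E\,x\ln x=D(\tau\|\omega),\qquad\mathbb E(\sqrt x-1)^2=\delta,\qquad\mathbb Ex^2=\mathrm{Tr}[\tau^2\omega^{-1}]\le d^2 .$$
For an absolute constant $K_0$,
$$x\ln x-x+1\le K_0(\sqrt x-1)^2\ln(e+x),$$
because the ratio of the two functions extends continuously to $[0,\infty]$. If $\delta=0$, then $\tau=\omega$. Otherwise, Jensen's inequality with the weight $(\sqrt x-1)^2/\delta$ gives
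$$I[\hat A;E]=D(\tau\|\omega)\le K_0\,\delta\ln\Big(e+\frac{d^2+1}{\delta}\Big)\le K\varphi(\ell).$$

**(Step 4) Returning to the ensemble.** Apply to $\hat A$ the instrument with Kraus operators $(p_z\sigma_z^T)^{1/2}$, completed by a failure outcome. It succeeds with probability $1/d$, and on success it produces the state of $ZRE$ in the statement. Data processing gives $I[ZR;E]\le d\,I[\hat A;E]$. ∎

## Appendix C. Proof of Theorem 2

We first record a standard property of efficient instruments (see [19]). For an input state $\sigma$, put $G(\sigma):=H[A]-H[B|O]$.

**Claim 1.** *For an efficient instrument, $G(\sigma)=I[R;O]$, where $R$ purifies $\sigma$. In particular, $0\le G(\sigma)\le H[O]$. Every ensemble with average $\sigma$ satisfies $I[Z;A]-I[Z;OB]\le G(\sigma)$.*

*Proof.* Given $O$, the state of $RB$ is pure, so $H[B|O]=H[R|O]$. For the last statement,
$$I[Z;OB]\ge H[B|O]-H[B|OZ]=I[Z;A]-G(\sigma)+\textstyle\sum_zp_zG(\sigma_z).\qquad∎$$

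Now let $\mathcal N\succeq\mathcal N_0$. Dilate the branches of $\mathcal N$ and the channels $\Gamma_o$. This gives operators $T_o:A\to BE$ with $\sum_oT_o^\dagger T_o=\mathbb I$ and two properties:

- the state of $SOB$ is the one produced by $\mathcal N_0$;
- the output of $\mathcal N$ can be recovered from $OBE$.

Extend the state as follows. Draw $(S,\mathbf C)$, prepare a purification of $\rho_{Z_i,C_i}$ on $R_iA_i$ for each $i$, and apply $\{T_o\}$. Here $\mathbf C$ is the true block string, which need not equal the string announced in $O$.

**(Step 1) The environment learns little.** Fix $i$, $\mathbf c$ and $z_{-i}$. Consider the map that prepares the other purified records, applies $\{T_o\}$, and writes $o$ coherently into two registers. It is an isometry from $\mathcal H_{c_i}$ to $(OB)\otimes(OER_{-i})$.

Apply Lemma 3 to this isometry and the ensemble $\{P(z|c_i),\rho_{z,c_i}\}$. Only finitely many ensembles occur, so one constant serves for all. The loss, averaged over $(\mathbf c,z_{-i})$, is
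$$I[Z_i;A_i|C_i]-I[Z_i;OB|\mathbf CZ_{-i}]=\chi-I[Z_i;OB\mathbf C|Z_{-i}]\le\chi-I[Z_i;OB|Z_{-i}].$$
The pairs $Z_iR_i$ are independent given $\mathbf C$. The chain rule and concavity of $\varphi$ therefore give
$$I[SR;OE|\mathbf C]\le\sum_iI[Z_iR_i;OER_{-i}\,|\,\mathbf CZ_{-i}]\le Kn\,\varphi(\ell/n).\tag{6}$$

**(Step 2) It adds little to the output.** The gain of $\mathcal N$ over $\mathcal N_0$ is at most
$$I[\tilde S;E|OB]\le I[SB;E\mathbf C|O]=I[S;E\mathbf C|O]+I[B;E\mathbf C|SO].$$

For the first term, the announced string and $\mathbf C$ have the same joint law with $S$. Hence $I[S;O]\ge I[S;\mathbf C]$, and
$$I[S;E\mathbf C|O]=I[S;\mathbf C]+I[S;OE|\mathbf C]-I[S;O]\le I[S;OE|\mathbf C].$$

For the second term, put $Y=(S,\mathbf C,O)$. Given $Y$, the state of $RBE$ is pure, so
$$I[B;E\mathbf C|SO]=H[B|SO]-H[B|EY]=H[B|SO]+H[B|Y]-2H[R|Y]+I[R;E|Y].$$
The entropy $H[B|SO]$ can be evaluated under $\mathcal N_0$, where $G\ge0$ bounds it by $nh$. Thus $H[B|Y]\le H[B|SO]\le nh=H[R|S\mathbf C]$, and
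$$I[B;E\mathbf C|SO]\le2I[R;O|S\mathbf C]+I[R;E|Y]\le2I[R;OE|S\mathbf C].$$
The gain is therefore at most $2I[SR;OE|\mathbf C]$, and (6) finishes the proof. ∎

## Appendix D. Proof of Theorem 3

**Claim 2.** *For every state $\sigma$, the checksum satisfies*
$$G(\sigma)\le\frac{\operatorname{rank}\sigma}{m},\qquad D\big(\mathcal J_m(\sigma)\,\|\,\pi\otimes\mathbb I/m\big)\le\ln(1+m\|\sigma\|_\infty).$$

*Proof.* Put $Q=J^\dagger J$. Its entries satisfy
$$\mathbb E\,Q_{ab}Q_{a'b'}=\delta_{ab}\delta_{a'b'}+m^{-1}\delta_{ab'}\delta_{ba'}(1-\delta_{ab}).$$
So for $X,Y\ge0$,
$$\mathbb E\,\mathrm{Tr}[QXQY]\le\mathrm{Tr}[XY]+\mathrm{Tr}X\,\mathrm{Tr}Y/m.$$
We use $D(\rho\|\omega)\le\ln\mathrm{Tr}[\rho^2\omega^{-1}]$. Up to a transpose, the unnormalized state of $R$ on outcome $J$ is $\pi(J)\sqrt\sigma Q\sqrt\sigma$. With $\Pi_\sigma$ the support projection of $\sigma$,
$$I[R;J]\le D(\rho^{RJ}\|\rho^R\otimes\pi)\le\ln\mathbb E\,\mathrm{Tr}[Q\sigma Q\Pi_\sigma]\le\ln(1+\operatorname{rank}\sigma/m).$$
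Likewise, the second divergence is at most $\ln\big(m\,\mathbb E\,\mathrm{Tr}[Q\sigma Q\sigma]\big)\le\ln(1+m\,\mathrm{Tr}\sigma^2)$. ∎

Every $\mathcal N\succeq\mathcal N_0$ has the same outcome law as $\mathcal N_0$. By Lemma 1, it suffices to prove (2) for all such $\mathcal N$.

View each $\rho_{Z_j,C_j}$ as a random eigenvector, drawn with probability equal to its eigenvalue. Write that eigenvalue as $e^{-\iota_j}$. The variables $\iota_j$ are i.i.d., bounded and nonnegative, with mean $h$. By Hoeffding's inequality, for $\Delta>0$,
$$\varepsilon(\Delta):=\Pr\Big[\big|\textstyle\sum_j\iota_j-nh\big|>\Delta\Big]\le2e^{-\Delta^2/(Kn)}.$$
For pure encodings, $h=0$ and $\varepsilon(\Delta)=0$. Let $A'$ denote the system after $\sqrt{M_w}\Pi_{\mathbf c}$ has acted and before the checksum.

**(Step 1) The single-record loss.** Take $m=\lceil e^{nh+2\Delta}\rceil$. We show that
$$\ell\le\ln|\mathcal W|+nd\,e^{-\Delta}+n(n\ln d+2)\sqrt{\varepsilon(\Delta)}.\tag{7}$$

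First consider the loss before the checksum. The records are independent, so $I[Z_i;\cdot\,|Z_{-i}]\ge I[Z_i;\cdot\,|Z_{<i}]$. By the chain rule and Claim 1,
$$\sum_i\big(\chi-I[Z_i;\mathbf CWA'|Z_{-i}]\big)\le I[S;A|\mathbf C]-I[S;WA'|\mathbf C]\le\ln|\mathcal W|.$$

Next fix $i$ and put $V=(\mathbf C,W,Z_{-i})$. Let $F$ indicate the event $\sum_{j\ne i}\iota_j>nh+\Delta$, which has probability at most $\varepsilon(\Delta)$. By Claim 1, the further loss at record $i$ is at most
$$H[A'|V]-H[B|JV]\le H[F]+\big(H[A'|VF]-H[B|JVF]\big).$$
The bracket is the average of the checksum's $G$ over the states of $A'$ given $(V,F)$.

When $F=0$, at most $e^{nh+\Delta}$ eigenvector strings can occur on the other records. The conditional state then has rank at most $de^{nh+\Delta}$, since $\sqrt{M_w}$ does not increase rank. Claim 2 gives $G\le de^{-\Delta}$. When $F=1$, we use $G\le n\ln d$. Finally, $H[F]\le2\sqrt{\varepsilon(\Delta)}$. Summing over $i$ proves (7).

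**(Step 2) General and pure encodings.** Under $\mathcal N_0$, the outcome contains $\mathbf C$, and $H[B|SO]=nh-I[R;O|S\mathbf C]$ by Claim 1. Hence
$$\mathcal I(\mathcal N_0)=I[S;\mathbf C]+I[S;O|\mathbf C]+H[B|O]-H[B|SO]\le nI[Z;C]+\ln m-nh+I[SR;O|\mathbf C].$$
Apply (6) with trivial $E$, and then Theorem 2. Every $\mathcal N\succeq\mathcal N_0$ satisfies
$$\mathcal I(\mathcal N)\le nI[Z;C]+2\Delta+\ln2+Kn\,\varphi(\ell/n).$$
In general, take $\Delta$ to be a sufficiently large multiple of $\sqrt{n\ln n}$. For pure encodings, take $\Delta=2\ln n$. In both cases (7) gives $\ell\le\ln|\mathcal W|+K/n$, and subadditivity of $\varphi$ yields (2).

**(Step 3) Full rank: certification by purer states.** If all blocks are one-dimensional, the input can be prepared from $\mathbf C$, and (2) holds for every algorithm. So assume that some block has dimension at least two.

Let $\bar\rho=\sum_zP(z)\rho_z$. Fix $q\in(0,1)$ so small that
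$$\rho'_z:=\frac{\rho_z-q\bar\rho}{1-q}>0\quad\text{for all }z.$$
The two encodings have the same linear span. They therefore have the same blocks and the same order $\succeq$.

Draw $S'\sim P^{\otimes n}$ and encode it with $\rho'$. Obtain $S$ from $S'$ by independently resampling each record from $P$ with probability $q$. Then $S\sim P^{\otimes n}$, and the input state given $S=s$ is $\rho_s$.

Let $h'$ be the value of $h$ for $\rho'$. Then $h-h'=I[Z'_1;A_1|Z_1C_1]$. This is positive, because every triple $(z',z,c)$ has positive probability, and the states in an irreducible block of dimension at least two are not all equal. Set
$$\Delta=n(h-h')/4,\qquad m=\lceil e^{nh'+2\Delta}\rceil\le2e^{nh-2\Delta}.$$
Apply (7) and Theorem 2 to the encoding $\rho'$, with $S$ as the output of the classical channel. For every $\mathcal N\succeq\mathcal N_0$, the information about $S$ obeys
$$\mathcal I(\mathcal N)\le\mathcal I(\mathcal N_0)+Kn\,\varphi(\ln|\mathcal W|/n)+Ke^{-n/K}.\tag{8}$$

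**(Step 4) Full rank: the checksum is almost maximally mixed.** Return to the original encoding, and now let $F$ indicate the event $\sum_j\iota_j<nh-\Delta$. Let $\sigma$ be the state of $A'$ given $(S,\mathbf C,F,W)$. By Claim 2,
$$\mathcal I(\mathcal N_0)\le nI[Z;C]+\ln|\mathcal W|+I[SF;JB|\mathbf CW]\le nI[Z;C]+\ln|\mathcal W|+\mathbb E\ln(1+m\|\sigma\|_\infty).$$

The event $F=1$ contributes at most $\varepsilon(\Delta)\ln(1+m)\le Ke^{-n/K}$ to the expectation. On $F=0$ we have
$$\Pr[F=0,W=w\,|\,s,\mathbf c]\;\|\sigma\|_\infty\le e^{-nh+\Delta}.$$
By Jensen's inequality, this event contributes at most
$$\ln(1+2|\mathcal W|e^{-\Delta})\le\ln|\mathcal W|+2e^{-\Delta}.$$
Since $\ln|\mathcal W|\le n\varphi(\ln|\mathcal W|/n)$, combining these estimates with (8) gives (2). ∎

**Proof of Remark 2.** In Appendix C, agreement with $\mathcal N_0$ is used only through four quantities: $I[S;OB]$, $I[S;O]$, $H[B|SO]$ and $\ell$. Since $\ln m=O(n)$, (F5) shows that each changes by at most $Kn\varphi(\eta)$. For $\ell$, apply (F5) to each term $H[Z_i|OBZ_{-i}]$. Inserting these changes in Appendix C adds at most $Kn\,\varphi(\varphi(\eta))$ to the bound. ∎

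## Appendix E. Proof of Theorem 4

Each pure state lies in one block, so $\mathbf C$ is a function of $S$. Choose a law under which $\mathbf C$ is uniform. Lemma 2 then gives the lower bound.

For the upper bound, take (1) with $|\mathcal W|=1$ and $m=n^5$. Let $\mathcal N\succeq\mathcal N_0$ be ITA, and dilate it as in Appendix C. Use the uniform law on $\mathcal Z$ as a reference.

For *every* $(\mathbf c,z_{-i})$, the input has rank at most $d$. By Claims 1 and 2, the loss at record $i$ is at most $d/m$. Lemma 3 gives
$$I[Z_i;OE\,|\,\mathbf c,z_{-i}]\le K\varphi(d/m)\le Kn^{-4}.$$
By Pinsker's inequality, changing one record within its block moves the state of $OE$ by at most $Kn^{-2}$ in trace distance. Any two datasets with the same $\mathbf c$ therefore give states of $OE$ within distance $K/n$.

Now let $S$ have any law. Given $\mathbf C$, the state of $SOE$ is within $K/n$ of a product state with the same marginal on $S$. By (F5), $I[S;OE|\mathbf C]\le K$. Hence
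$$\mathcal I(\mathcal N)\le H[\mathbf C]+I[S;OE|\mathbf C]+I[S;B|OE\mathbf C]\le n\ln k+K+2\ln m.\qquad∎$$

## Appendix F. Proof of Theorem 5

**(Step 1) Completeness and stability.** The operators $V_\pm^\dagger V_\pm$ are the spectral projections of $\mathsf X\otimes\mathsf X$, where $\mathsf X$ is the Pauli matrix. For product vectors $y,y'$ with angles $(a,a_3,\dots)$ and $(a',a'_3,\dots)$,
$$\sum_{\epsilon,\beta}f_{\epsilon,\beta}(y)f_{\epsilon,\beta}(y')=\mathbb E_\epsilon\cos\Big(a-a'+\sum_i\epsilon_i(a_i-a_i')\Big)=\langle y,y'\rangle .$$
So the $2^n$ functionals $f_{\epsilon,\beta}V_b$ resolve the identity in dimension $2^n$, and they form an orthonormal basis.

Summing the outcome probabilities over $(b,\beta)$ shows that $\epsilon$ is uniform for every dataset. Thus $I[S;O]\le H[b,\beta]\le\ln4$ for every law of $S$.

**(Step 2) The first measurement is forced.** Take any instrument with the same outcome law on every dataset, with Stinespring operators $T_o:A\to E$. The operator
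$$Y=\mathsf X\otimes\mathsf X\otimes(\rho_0+\rho_1)^{\otimes(n-2)}$$
is invertible. It lies in the span of the $\rho_s$, because $\rho_0-\rho_1=\sin2\theta\,\mathsf X$.

Hence the effect $F=\sum_{o:\,b=+}T_o^\dagger T_o$ satisfies $\mathrm{Tr}[FY]=\mathrm{Tr}\,Y_+$, which forces $F=V_+^\dagger V_+\otimes\mathbb I$. Consequently $T_o=\tilde T_oV_b$, where $\sum_{\epsilon,\beta}\tilde T_o^\dagger\tilde T_o=\mathbb I$ for each $b$.

**(Step 3) The residual state is constant.** Fix $b$. For $t=(z_3,\dots,z_n)$, define $L_{o,t}:\mathbb C^2\to E$ and $v_{o,t}\in\mathbb R^2$ by
$$L_{o,t}\,x=\tilde T_o\Big(x\otimes\bigotimes_{i\ge3}u((-1)^{z_i}\theta)\Big),\qquad v_{o,t}=u\Big(\beta-\sum_{i\ge3}\epsilon_i(-1)^{z_i}\theta\Big).$$
As $(z_1,z_2)$ varies, $\sqrt2\,V_b$ maps the first two qubits to the vectors $(1,\pm\sin2\theta)$ and $(\cos2\theta,0)$. These are nonzero and pairwise non-parallel. Agreement of the outcome laws gives
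$$\|L_{o,t}\,x\|^2=2^{-(n-2)}\langle v_{o,t},x\rangle^2$$
for these three vectors $x$. Three directions determine a quadratic form on $\mathbb R^2$, so the identity holds for all real $x$. It follows that
$$L_{o,t}=2^{-(n-2)/2}\,|\xi_{o,t}\rangle\langle v_{o,t}|$$
for a unit vector $\xi_{o,t}$.

If $t$ and $t'$ differ in one record, then $\sum_{\epsilon,\beta}L_{o,t}^\dagger L_{o,t'}=\cos2\theta\,\mathbb I_2$ and $\langle v_{o,t},v_{o,t'}\rangle=\cos2\theta\ne0$. Taking the trace,
$$\sum_{\epsilon,\beta}\langle\xi_{o,t}|\xi_{o,t'}\rangle=2^{n-1}.$$
The sum has $2^{n-1}$ terms of modulus at most one, so each equals one. Thus $\xi_{o,t}$ does not depend on $t$. The residual state can be prepared from $o$ alone, which proves ITA. ∎

## Appendix G. Comparison with Prior Work

- **The admissibility results of [1].** Lemma 2 extends the classical collapse of [1, Lemma 1] to arbitrary encodings, and Theorem 3 shows that the extension is tight in rate. The Hamming-weight instrument of [1, Example 5] is efficient and has $n+1$ outcomes. By Claim 1, its information is at least $n\chi-\ln(n+1)$. On the same encoding, Theorem 5 achieves $\ln4$. Theorem 3 achieves $O(\ln^2n)$ while announcing the Hamming-weight outcome with exactly the same law.

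- **Blind compression and message-preserving privacy.** In [3]–[5] and [7], the whole encoded state is returned, so the output has essentially the information of the input. Theorem 2 requires only a small single-record loss, and it bounds the output and the environment jointly. The record-by-record reduction in its first step follows [4, Lemma 5].

- **Quantitative sufficiency.** Step 1 of Appendix B is an instance of the theorem of van Luijk and Wilming [16] that Neyman–Pearson tests generate the minimal sufficient algebra. Kuroiwa [17] also relates Holevo loss to the Koashi–Imoto structure through a spectral gap, in proving a strong converse for blind compression. We prove Lemma 3 in full because our bounds need its near-linear dependence on the loss and its purifying system $R$.
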